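# A Sharp Threshold for Metastability in a System of Spiking Neurons with Synaptic Facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

André and Pouzat proposed, as a model of working memory, a network of $N$ stochastic neurons with firing threshold $\theta$ and facilitating synapses. They proved the existence and uniqueness of its quasi-stationary distribution (QSD), and gave numerical evidence of metastability. We determine when metastability holds, for fixed rates and $\theta/N\to\alpha$. There is an explicit critical ratio $\alpha_c$. Above it, the network is absorbed in bounded time with high probability, from any initial state. At $\alpha_c$, its mean lifetime is subexponential in $N$. For every $\alpha<\alpha_c$, which includes a fixed threshold, the network started fully active and facilitated has an exponentially long and asymptotically memoryless lifetime. It relaxes to the QSD and thermalizes in subexponential time, and the QSD concentrates on an explicit profile. The main tool is a Lyapunov functional for the state-dependent delay equation that governs large networks.

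## 1 Introduction

### 1.1 The neurobiological question

While an animal keeps a cue in mind, some of its prefrontal neurons fire steadily [10]. This area also contains densely connected excitatory cells whose synapses are briefly strengthened by use [15]. André and Pouzat [1] built a minimal Markov model on these two observations. A neuron must collect $\theta$ inputs before it can fire, and its spike is transmitted only if its synapse is still facilitated by its previous spike. A high threshold lengthens the wait between spikes and so makes transmission less likely. We ask how high the threshold can be if the network is to hold a memory.

### 1.2 From quasi-stationarity to metastability

Metastability in the sense of Cassandro, Galves, Olivieri and Vares [5] consists of two properties. The extinction time is asymptotically exponential, and until extinction the time averages look stationary (*thermalization*).

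The main theorem of [1] states that the network is irreducible on a suitable set of non-absorbed states, so that this set carries a unique QSD. This holds at fixed $N$ and gives no information on time scales. The authors identify the missing step as a proof that relaxation to the QSD is much faster than extinction. They also derive a heuristic equation for the mean of the QSD. We prove the separation of time scales and find the exact range of limiting ratios $\theta/N$ for which the lifetime is exponentially long. In that range we prove that their equation is asymptotically exact.

We know of no earlier large-$N$ theorem for this network, but there are several for related models. Galves, Löcherbach, Pouzat and Presutti [11] obtained the mean-field limit of a model with facilitation and no reset. Löcherbach and Monmarché [12] proved that exit times are asymptotically exponential in a model without plasticity, under a strong coupling condition. Cormier, Löcherbach and Schmutz [7] gave a local stability criterion for a limit equation with synaptic depression, and observed oscillations numerically. The limit equation found below resembles the time-elapsed model of Pakdaman, Perthame and Salort [14], which can have periodic solutions. Counting equilibria is therefore not enough to locate the transition. We must rule out every other way of staying active.

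Several of our tools are borrowed. The scheme of fast recurrence, slow escape and fast loss of memory is that of [4, 12]. Our relaxation estimate has the form obtained for birth-and-death chains in [6]; see also [3]. For the concentration of QSDs on attractors in finite dimension, see [9]. Lyapunov functionals built from $x-1-\log x$ are familiar for epidemic models with delay [13], and coupling by a change of measure comes from [2].

### 1.3 Overview

Section 2 defines the model and states the results. Section 3 derives the limit equation, and Section 4 describes its long-time behavior. Section 5 transfers this description to finite networks. Section 6 compares networks started from nearby states, and Section 7 proves the theorems.

## 2 The model and the results

### 2.1 The network

Fix $\beta,\lambda>0$ and integers $1\le\theta<N$. Each of the $N$ neurons has a *level* in $\{0,\dots,\theta\}$ and is either facilitated or not. Facilitation is lost at rate $\lambda$. A neuron at level $\theta$ is *active* and spikes at rate $\beta$. It then goes to level $0$ and is facilitated. The spike is *efficient* if the neuron was facilitated just before it. In that case every other neuron below level $\theta$ goes up one level.

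We choose the time unit so that $\beta=1$, and write $\eta=\lambda/\beta$ for the loss rate. A state $z$ lists the numbers $z_{i,1}$ and $z_{i,0}$ of facilitated and unfacilitated neurons at each level $i$. We denote the resulting Markov chain by $(Z_t)$. The state with all neurons active and facilitated is denoted by $\mathbf 1$. It is the initial state of the survival simulations in [1].

The *profile* of a state is the pair of functions
$$S(i)=\frac1N\sum_{k\ge i}(z_{k,0}+z_{k,1}),\qquad F(i)=\frac1N\sum_{k\ge i}z_{k,1},\qquad 0\le i\le\theta .$$
We write $(S_t,F_t)$ for the profile of $Z_t$, and
$$s^N(t)=S_t(\theta),\qquad a^N(t)=F_t(\theta),\qquad f^N(t)=F_t(0).$$

### 2.2 Absorption and the QSD

The absorbing region of [1] is $A=A_0\cup\dots\cup A_\theta$, where
$$A_0=\{z_{\theta,0}+NF(0)\le\theta\},\qquad A_i=\{NF(i)\le\theta-i\}\quad(1\le i\le\theta).$$
Losses and inefficient spikes preserve each $A_i$. An efficient spike maps $A_i$ into $A_{i+1}$ and is impossible in $A_\theta$. So the chain never leaves $A$. The *extinction time* $\tau$ is the hitting time of $A$.

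Let $R^*$ be the set of states outside $A$ with no empty level below $\theta$. The chain can leave $R^*$ only by entering $A$, and it is irreducible on $R^*$ [1, Proposition 3.2]. By [8] there is a unique probability $\mu$ on $R^*$ such that, for some $\gamma>0$,
$$\mathbb P_\mu(Z_t\in\cdot\,,\ \tau>t)=e^{-\gamma t}\mu\qquad(t\ge0).\tag{1}$$
This is the QSD. It charges every state of $R^*$. Both $\mu$ and $\gamma$ depend on $N$.

### 2.3 The critical ratio

The following quantities describe the steady state of neurons that take a fixed time $d\ge0$ to climb to the threshold. For $x\in[0,1]$ set
$$s_d=\frac1{1+d},\qquad a_d=\frac{s_de^{-\eta d}}{1+\eta},\qquad \mathsf S^d(x)=1-xd\,s_d,\qquad \mathsf F^d(x)=\frac{s_de^{-\eta xd}-a_d}{\eta}.\tag{2}$$
Note that $\mathsf S^d(1)=s_d$ and $\mathsf F^d(1)=a_d$. The distance from a state to this profile is
$$\Delta_d(z)=\max_{0\le i\le\theta}\ |S(i)-\mathsf S^d(i/\theta)|\vee|F(i)-\mathsf F^d(i/\theta)|.$$
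Both $\mathsf F^d$ and $\mathsf S^d-\mathsf F^d$ are positive and nonincreasing. Rounding therefore gives states $z^d$ with $\Delta_d(z^d)\to0$ as $N\to\infty$.

A climb takes $\theta$ efficient spikes, so this picture is consistent when $g(d):=d\,a_d$ equals $\theta/N$. We have $g'/g=1/(d(1+d))-\eta$. Thus $g$ increases up to a point $d_*$ and then decreases to $0$. We set
$$d_*=\frac{\sqrt{1+4/\eta}-1}{2},\qquad \alpha_c=g(d_*)=\frac{d_*e^{-\eta d_*}}{(1+\eta)(1+d_*)}.\tag{3}$$
For $0<\alpha\le\alpha_c$, let $d_1\le d_*\le d_2$ be the roots of $g(d)=\alpha$. For $\alpha=0$ the only root is $d_1=0$.

### 2.4 Results

Throughout the paper, $\eta>0$ is fixed and $\theta=\theta_N$ satisfies $\theta/N\to\alpha\in[0,1]$. Estimates hold for all large $N$, and constants do not depend on $N$. We write $\|\cdot\|$ for the $\ell^1$ norm.

**Theorem 2.1 (Phase transition).**

(a) *If $\alpha>\alpha_c$, there are $T,c>0$ such that $\max_z\mathbb P_z(\tau>T)\le e^{-cN}$.*

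(b) *If $\alpha=\alpha_c$, then $\max_z\mathbb E_z\tau\le e^{o(N)}$.*

(c) *If $\alpha<\alpha_c$, there are $c,C>0$ such that $\mathbb E_{\mathbf 1}\tau$ and $1/\gamma$ both lie in $[e^{cN},e^{CN}]$.*

**Theorem 2.2 (Metastability).** *Let $0\le\alpha<\alpha_c$. There are $c>0$ and numbers $p_N(z)\in[0,1]$, with $p_N(\mathbf 1)\ge1-e^{-cN}$, such that the following hold for every fixed $\kappa>0$.*

(a) *Relaxation. For all states $z$ and all $t\ge e^{\kappa N}$,*
$$\big\|\mathbb P_z(Z_t\in\cdot\,,\ \tau>t)-p_N(z)e^{-\gamma t}\mu\big\|\le e^{-cN}.$$

(b) *Memorylessness. We have $\sup_{t\ge0}|\mathbb P_{\mathbf 1}(\gamma\tau>t)-e^{-t}|\le e^{-cN}$ and $\gamma\,\mathbb E_{\mathbf 1}\tau\to1$.*

(c) *Thermalization. Let $w=e^{\kappa N}$. For any initial states and any $[0,1]$-valued functions $\varphi=\varphi_N$ of the state,*
$$\sup_{0\le t\le\tau-w}\Big|\frac1w\int_t^{t+w}\varphi(Z_u)\,du-\mu(\varphi)\Big|\to0$$
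*in probability, an empty supremum being $0$.*

(d) *Shape of the QSD. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mu(\Delta_{d_1}>\varepsilon)\le e^{-c_\varepsilon N}$.*

### 2.5 Remarks

By (d), the mean of $z_{\theta,1}/N$ under the QSD tends to $a_{d_1}$, which is the largest root of
$$a=\frac{e^{-\eta\alpha/a}}{1+\eta}-\alpha .$$
This is the large-$N$ form of the heuristic equation of [1, Section 7]. For $\eta=1/2$ and $\alpha=1/10$ the root is about $0.5037$, while [1] reports a simulated mean of $503.6\pm0.3$ at $N=1000$. For the same $\eta$ we have $\alpha_c=e^{-1/2}/3\approx0.2022$. The other ratio tabulated in [1] is $1/5$, where the agreement is poorer. It lies only about one percent below the transition.

The factor $p_N(z)$ cannot be dropped, even on $R^*$. Place one facilitated neuron at each level and make all the others active and unfacilitated. This state is in $R^*$, yet it is absorbed by time $1$ with probability at least
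$$p_0:=e^{-1}(1-e^{-\eta}).$$

## 3 Letting $N$ grow

### 3.1 Regular trajectories

We first isolate the randomness. Let $E_t$ count the efficient spikes in $(0,t]$, and let $K_t$ count all spikes. For $k\in\mathbb Z$, let $i^k_t$ be $E_t-k$ truncated to $[0,\theta]$. Let $L^k_t$ count the losses that occur at a time $v\le t$ and at a level at least $i^k_v$. The processes
$$\frac{E_t}N-\int_0^ta^N,\qquad \frac{K_t}N-\int_0^ts^N,\qquad \frac{L^k_t}N-\eta\int_0^tF_v(i^k_v)\,dv$$
are martingales. A trajectory is *$\delta$-regular on $[0,T]$* if all their increments over subintervals of length at most $1$ are bounded by $\delta$ in absolute value. This property is preserved by time shifts.

**Lemma 3.1.** *For each $\delta\in(0,1)$ there is $c>0$ such that, from any state, the trajectory is $\delta$-regular on $[0,e^{cN}]$ with probability at least $1-e^{-cN}$.*

**Proof:** Each martingale is $1/N$ times a compensated counting process of intensity at most $(1+\eta)N$. By the exponential maximal inequality, it leaves $[-\delta/2,\delta/2]$ during $[0,2]$ with probability at most $2e^{-c'N}$, where $c'=c'(\delta,\eta)>0$. If the first martingale does not leave, then $E_2\le3N$, and only the indices $-\theta\le k\le3N$ need be considered. Take a union bound over these indices and, by the Markov property, over the intervals $[n,n+2]$. $\square$

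A *regular sequence* is a sequence of deterministic trajectories, with $N\to\infty$ along a subsequence, that are $\delta_N$-regular on $[0,T_N]$ for some $\delta_N\to0$ and $T_N\to\infty$. For such a sequence, all times considered lie in $[0,T_N]$.

Let $u\le t$, $i\ge1$ and $j=i+E_t-E_u\le\theta$. The neurons at levels $\ge j$ at time $t$ are those that were at levels $\ge i$ at time $u$ and have not spiked since. With $k=E_u-i$, this gives
$$S_t(j)=S_u(i)-\frac{K_t-K_u}N,\qquad F_t(j)=F_u(i)-\frac{E_t-E_u}N-\frac{L^k_t-L^k_u}N.\tag{4}$$
Along a regular sequence the second identity is a linear integral equation up to $o(1)$. Solving it, we get, uniformly for bounded $t-u$,
$$\begin{aligned}S_t(j)&=S_u(i)-\int_u^ts^N+o(1),\\ F_t(j)&=e^{-\eta(t-u)}F_u(i)-\int_u^te^{-\eta(t-v)}a^N(v)\,dv+o(1).\end{aligned}\tag{5}$$
The total number of facilitated neurons increases exactly at inefficient spikes, so
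$$f^N(t)=f^N(u)+\int_u^t(s^N-a^N-\eta f^N)+o(1).\tag{6}$$
Finally, $a^N$ decreases only through efficient spikes and losses at level $\theta$. Hence $a^N(u)\le a^N(t)+(1+\eta)\int_u^ta^N+o(1)$, and Gronwall's lemma in the variable $u$ gives
$$a^N(t)\ge e^{-(1+\eta)(t-u)}a^N(u)-o(1).\tag{7}$$

**In the rest of Section 3 and in Section 4 we assume $\alpha>0$.** In this case a regular trajectory cannot survive with little activity.

**Lemma 3.2.** *Let $T_0=4/(\eta\alpha)$. There is $\underline a>0$ such that, in any regular sequence and for large $N$, we have $a^N(t)\ge\underline a$ whenever $T_0\le t<\tau$.*

**Proof:** Put $u=t-T_0$ and suppose that $E_t-E_u\le\theta/2$. By (4), the function $y(v)=F_v(1+E_v-E_u)$ is nonincreasing on $[u,t]$. Since $Z_t\notin A$, we have $y(t)\ge\alpha/2-o(1)$. Then (4) gives
$$1\ge y(u)-y(t)\ge\eta\int_u^ty-o(1)\ge2-o(1),$$
which is absurd. Hence $\int_u^ta^N\ge\alpha/2-o(1)$. By (7) we may take $\underline a=\alpha e^{-(1+\eta)T_0}/(4T_0)$. $\square$

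### 3.2 The limit equation

Consider continuous functions $a,s,f:I\to(0,1]$ on an interval $I$, with $a\le s$ and $f'=s-a-\eta f$. Let $m$ be a primitive of $a$. Whenever $m(t)-\alpha\in m(I)$, define the profile at time $t$ by
$$\mathsf S_t(x)=1-\int_u^ts,\qquad \mathsf F_t(x)=e^{-\eta(t-u)}f(u)-\int_u^te^{-\eta(t-v)}a(v)\,dv,\tag{8}$$
where $x\in[0,1]$ and $u=m^{-1}(m(t)-\alpha x)$. We speak of a *solution* if, at all such times,
$$s(t)=\mathsf S_t(1),\qquad a(t)=\mathsf F_t(1).\tag{9}$$

We need one variant. For $d>0$, a *solution started from $d$* is defined on $[-d,\infty)$. It has $(a,s,f)=(a_d,s_d,\mathsf F^d(0))$ on $[-d,0]$, and on that interval $m'=a$ is replaced by $m(t)=\alpha t/d$. Its profile at time $0$ is $(\mathsf S^d,\mathsf F^d)$.

**Lemma 3.3.** *In each case below, the profiles of a regular sequence converge along a subsequence, uniformly in $x=i/\theta$ and locally uniformly in time.*

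(i) *If $\tau>T_N$, then on some half-line $[t_0,\infty)$ the limit is a solution with $a\ge\underline a$. If instead the time origin is moved to $T_N$, the limit is a solution on $(-\infty,0]$ with $a\ge\underline a$.*

(ii) *If $d>0$ and $\Delta_d(Z_0)\to0$, the limit is a solution started from $d$.*

(iii) *If $Z_0=\mathbf 1$, the limit is a solution on $[0,\infty)$ with $m(0)=0$. It satisfies $s(t)=e^{-t}$ and $a(t)=e^{-(1+\eta)t}$ as long as $m(t)\le\alpha$.*

**Proof:** Extract a subsequence along which $a^N$ and $s^N$ converge weak-$*$ in $L^\infty$ on compact intervals, to $a$ and $s$. By (6) we may assume that $f^N$ converges locally uniformly to a solution of $f'=s-a-\eta f$. The increments of $E/N$ converge locally uniformly to those of a primitive $m$ of $a$. The function $a$ is locally bounded away from $0$. This follows from Lemma 3.2 in case (i), from time $T_0$ on, and from (7) in the other cases. Thus $m$ is strictly increasing there. In case (i) take $t_0=T_0+1+\alpha/\underline a$.

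Fix $t$ and $1\le i\le\theta$, and put $x=i/\theta$. If $i\le E_t$, let $u_N$ be the time of the $i$-th most recent efficient spike. Then $u_N=m^{-1}(m(t)-\alpha x)+o(1)$. At time $u_N$, level $0$ holds only the neuron that has just spiked. So $S_{u_N}(1)=1-1/N$ and $F_{u_N}(1)=f^N(u_N)-1/N$, and (5) gives (8) up to $o(1)$.

If $i>E_t$, which matters only in cases (ii) and (iii), apply (5) from time $0$ and level $i-E_t$. With $x'=x-m(t)/\alpha$, the limits in case (ii) are
$$\mathsf S^d(x')-\int_0^ts,\qquad e^{-\eta t}\mathsf F^d(x')-\int_0^te^{-\eta(t-v)}a(v)\,dv.\tag{10}$$
This is (8) with $u=-x'd$. In case (iii) the same formulas hold with $\mathsf S^d$ and $\mathsf F^d$ replaced by $1$.

All errors are uniform in $i$ and locally uniform in $t$. Taking $i=\theta$ shows that $s^N$ and $a^N$ converge locally uniformly to continuous functions satisfying (9). It also gives the explicit formulas in (iii). $\square$

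## 4 Ruling out oscillations

### 4.1 A Lyapunov functional

For a solution, let $\sigma(t)=m^{-1}(m(t)-\alpha)$ and $D(t)=t-\sigma(t)$. Thus $D(t)$ is the duration of the climb that ends at time $t$. Differentiating (9) gives
$$s'=-s+s(\sigma)\sigma',\qquad a'=-(1+\eta)a+e^{-\eta D}s(\sigma)\sigma',\qquad \sigma'=\frac{a}{m'(\sigma)}.\tag{11}$$
For a solution started from $d$, this holds for $t>0$ except possibly at the one time when $\sigma(t)=0$.

Define three ratios $W,X,q$, all equal to $1$ at equilibrium, by
$$W=\sigma',\qquad X=\frac{s(\sigma)\sigma'}{s},\qquad 1+\eta q=\frac{se^{-\eta D}}a .$$
From (11) and $D'=1-W$ we obtain
$$\frac{s'}s=X-1,\qquad \frac{a'}a=(1+\eta q)X-1-\eta,\qquad q'=(1+\eta q)(W-qX).\tag{12}$$
The function $y=s-ae^{\eta D}=\eta q\,ae^{\eta D}$ satisfies
$$y'=-y+\eta Wae^{\eta D}.\tag{13}$$
In particular, $q$ stays positive once it is positive.

When $q>0$, set
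$$\ell=(1+\eta)\log s-\log m',\qquad \Phi(q)=1+\eta\log\frac{\eta+1/q}{1+\eta},$$
where $m'$ is the right derivative, and define
$$V(t)=\int_{\sigma(t)}^ts(u)\ell(u)\,du+s(t)\big[\ell(t)+\Phi(q(t))\big].$$

**Proposition 4.1.** *Let $h(x)=x-1-\log x$. The function $\Phi$ is positive, and $\chi(q)=\eta h(q)-h(\Phi(q))$ is positive except at $q=1$, where it vanishes. Along a solution with $q>0$,*
$$V'=-sX\Big[h\Big(\frac{\Phi(q)}X\Big)+\eta\,h\Big(\frac W{qX}\Big)+\chi(q)\Big].\tag{14}$$
*Thus $V'\le0$, with equality only when $X=W=q=1$.*

**Proof:** As a function of $1/q$, $\Phi$ equals $1$ at $1$ and has derivative in $(0,1)$. For $q\ne1$ it therefore lies strictly between $1$ and $1/q$. Hence $\Phi>0$ and $|1-1/\Phi|<|q-1|$. Since $\Phi'(q)=-\eta/(q(1+\eta q))$, we have
$$\chi'(q)=\frac\eta q\Big[q-1+\frac{1-1/\Phi}{1+\eta q}\Big].$$
This has the sign of $q-1$, and $\chi(1)=0$, which proves the claim about $\chi$.

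The definitions and (12) give
$$\ell(\sigma)-\ell=\log X+\eta\log\frac XW,\qquad \ell'=\eta(1-q)X,\qquad \frac{d}{dt}\Phi(q)=\eta X-\frac{\eta W}q .$$
Differentiating $V$ and using $s(\sigma)\sigma'=sX$, we find
$$\frac{V'}s=X\big(\ell-\ell(\sigma)\big)+(X-1)\Phi+\ell'+\frac d{dt}\Phi(q).$$
Therefore
$$-\frac{V'}{sX}=\Big[\frac\Phi X-\Phi+\log X\Big]+\eta\Big[\frac W{qX}+q-2-\log\frac WX\Big].$$
The first bracket is $h(\Phi/X)-h(\Phi)$, and the second is $h(W/(qX))+h(q)$. This is (14). $\square$

### 4.2 The two equilibria

To tell the equilibria apart we compare $V$ with a function of two variables,
$$U(s,D)=(1-s)\Big[\log\frac{1-s}\alpha+\eta\log\frac{1-s}D\Big]+s\big[\eta\log s+\eta D+1+\log(1+\eta)\big].$$
Write $\bar U(d)=U(s_d,d)$.

**Lemma 4.2.** *We have $V\ge U(s,D)$ whenever $q>0$. A solution started from $d$ has $q(0)=1$ and $V(0)=\bar U(d)$. If $\alpha<\alpha_c$, then $(s_{d_1},d_1)$ is a local minimum of $U$. If $\alpha\le\alpha_c$, then $\bar U(d)<\bar U(d_2)$ for all $d>d_2$.*

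**Proof:** On $[\sigma(t),t]$ the functions $s$, $m'$ and $1$ have integrals $1-s(t)$, $\alpha$ and $D$. The log-sum inequality therefore bounds $\int s\ell$ below by the first term of $U$. Next,
$$\ell(t)=\eta\log s+\eta D+\log(1+\eta q).$$
The function $\log(1+\eta q)+\Phi(q)$ has derivative $\eta(1-1/q)/(1+\eta q)$, so it is minimal at $q=1$. This gives the second term. For a solution started from $d$, (2) gives $q(0)=1$, and both bounds are equalities at time $0$.

At the point $(s_d,d)$, direct differentiation gives $\partial_sU=\log(\alpha/g(d))$, $\partial_DU=0$, and
$$\partial_s^2U=\frac{(1+d)(1+\eta+\eta d)}d,\qquad \partial_s\partial_DU=\frac{\eta(1+d)}d,\qquad \partial_D^2U=\frac\eta{d(1+d)}.$$
The Hessian determinant is $\eta d^{-2}(1-\eta d(1+d))$, which is positive for $d<d_*$. This proves the claim about $d_1$. Finally, $\bar U'(d)=s_d^2\log(g(d)/\alpha)$ is negative for $d>d_2$. $\square$

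We can now show that sustained activity must settle at an equilibrium.

**Proposition 4.3.** *Suppose that a solution on $[t_0,\infty)$ has $\inf a>0$. Then $\alpha\le\alpha_c$. Moreover, for some $d\in\{d_1,d_2\}$, its profile tends uniformly to $(\mathsf S^d,\mathsf F^d)$ and $V\to\bar U(d)$ as $t\to\infty$. For a solution on $(-\infty,0]$ with $\inf a>0$, the same holds as $t\to-\infty$, and $q>0$ at all times.*

**Proof:** The functions $a,s,D,W,X$ stay in a compact subset of $(0,\infty)$. Thus $y$ is bounded, and the source term in (13) is bounded below by a positive constant. It follows that $q$ also stays in a compact subset of $(0,\infty)$, eventually in the first case and at all times in the second.

For large $|t|$, the function $V$ is therefore bounded and monotone. By (11), the functions $s,X,W,q$ are Lipschitz there. The right side of (14) is then integrable and uniformly continuous, so it tends to $0$. Hence $X,W,q\to1$, and (12) gives $a',s'\to0$.

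The relations $\int_\sigma^ta=\alpha$ and $s+\int_\sigma^ts=1$ now yield $aD\to\alpha$ and $s-s_D\to0$. Since $q\to1$, also $a-a_D\to0$. Thus $g(D)\to\alpha$. So $g=\alpha$ has a root, and the continuous function $D$ converges to a root $d$. Then $a\to a_d$ and $s\to s_d$. The bounded function $f$ tends to $(s_d-a_d)/\eta$ by its linear equation. The limits of the profile and of $V$ follow. $\square$

### 4.3 Starting fully facilitated

It remains to find which equilibrium attracts the state $\mathbf 1$. For this we follow a single neuron.

**Lemma 4.4.** *If $\alpha<\alpha_c$, a solution as in Lemma 3.3(iii) satisfies $a>a_{d_*}$ at all times. Its profile therefore tends to $(\mathsf S^{d_1},\mathsf F^{d_1})$.*

**Proof:** Write $d=d_*$. We have $(1+\eta)\alpha<1-s_d$. Hence $m$ reaches $\alpha$ at a finite time $t_1$, and $a=1-(1+\eta)m>s_d>a_d$ on $[0,t_1]$. In particular $D(t_1)=t_1<\alpha/a_d<d$. We claim that, for $t\ge t_1$,
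$$D\le d\ \text{ on }[t_1,t]\quad\Longrightarrow\quad a(t)+\alpha\ge\frac{e^{-\eta d}}{1+\eta}=a_d+\alpha_c.\tag{15}$$
Granting this, suppose that $t$ is the first time with $D(t)=d$. Then $a>a_d$ on $[0,t]$, so $\alpha=\int_{t-d}^ta>\alpha_c$, a contradiction. Thus $D<d$ and $a>a_d$ at all times. Since $a_{d_2}<a_d$, Proposition 4.3 identifies the limit.

To prove (15), put $\sigma=0$ on $[0,t_1]$. Consider one neuron that is active at time $v$ exactly when it has no spike in $(\sigma(v),v]$, and that spikes at rate $1$ while active. Its age $\xi_v$ is the time since its last spike, or $v$ if it has not yet spiked.

This neuron spikes at most once in $(\sigma(v),v]$. Its probability $\tilde s$ of being active therefore satisfies $\tilde s(v)+\int_{\sigma(v)}^v\tilde s=1$. So does $s$, and Gronwall's lemma gives $\tilde s=s$. The neuron is reactivated at time $u>t_1$ with density $s(\sigma(u))\sigma'(u)$, and its age is then $D(u)$. Decomposing on the last reactivation and comparing with the integrated form of (11), we get
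$$a(v)=\mathbb E\big[e^{-\eta\xi_v};\ \text{active at }v\big].$$

Now assume that $D\le d$ on $[t_1,t]$. Up to time $t$, an age greater than $d$ forces the neuron to be active. Put $\nu(v)=\mathbb P(\xi_v>d)$, with $\nu(v)=0$ for all $v\le d$. For $v\le t$ and $x\ge0$,
$$\mathbb P(\xi_v>d+x)=e^{-x}\nu(v-x),\qquad \nu(v)+\int_{v-d}^v\nu\le1.$$
For the inequality, note that the integral is the expected number of spikes in $(v-d,v]$ emitted at an age greater than $d$. There is at most one such spike, and there is none if $\xi_v>d$.

For every $\xi\ge0$,
$$e^{-\eta\xi}\ge e^{-\eta d}\Big(1-\eta\int_0^\infty e^{-\eta x}1_{\{\xi>d+x\}}\,dx\Big).$$
Consequently, for $v\le t$,
$$a(v)\ge e^{-\eta d}\Big(s(v)-\eta\int_0^\infty e^{-(1+\eta)x}\nu(v-x)\,dx\Big).$$
Apply the positive linear functional $\psi\mapsto\psi(t)+\int_{\sigma(t)}^t\psi$. It sends $a$ to $a(t)+\alpha$ and $s$ to $1$. Since $D(t)\le d$, it sends each $\nu(\cdot-x)$ to at most $1$. This proves (15). $\square$

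## 5 Where regular trajectories go

We again allow $\alpha=0$. Besides $A$, two regions of the state space matter. The first surrounds the stable equilibrium: we set $G_\varepsilon=\{\Delta_{d_1}\le\varepsilon\}$ if $\alpha<\alpha_c$, and $G_\varepsilon=\emptyset$ otherwise. The second is
$$H_\varepsilon=\begin{cases}\{F(\theta)\le\varepsilon\}&\text{if }\alpha=0,\\ \{\Delta_{d_2}\le\varepsilon\}&\text{if }0<\alpha\le\alpha_c,\\ \emptyset&\text{if }\alpha>\alpha_c.\end{cases}$$

For $\alpha<\alpha_c$, the slope of $\mathsf F^{d_1}$ is at most $-\alpha$, so $\mathsf F^{d_1}(x)\ge a_{d_1}+\alpha(1-x)$. A state of $A$ has $F(i)\le(\theta-i)/N$ for some $i$. Hence
$$\Delta_{d_1}\ge a_{d_1}-o(1)\quad\text{on }A.\tag{16}$$

**Proposition 5.1.** *For each $\varepsilon>0$ there is $\delta=\delta(\varepsilon)\in(0,\varepsilon)$ such that, for large $N$, every trajectory that is $\delta$-regular on an interval $[0,T]$ with $T\ge1/\delta$ has the following properties.*

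(a) *It visits $A\cup G_\varepsilon\cup H_\varepsilon$ by time $1/\delta$.*

(b) *If it starts in $G_\delta$, it stays in $G_\varepsilon$ throughout $[0,T]$.*

(c) *If $\alpha<\alpha_c$ and it starts from $\mathbf 1$, it visits $G_\varepsilon$ by time $1/\delta$.*

(d) *If $0<\alpha\le\alpha_c$ and it starts from $z^d$ with $d>d_2$, it visits $A\cup G_\varepsilon$ by time $1/\delta$. Here $\delta$ may also depend on $d$.*

**Proof:** We may take $\varepsilon$ small. If one of the assertions fails for all small $\delta$, there is a regular sequence of counterexamples. For (a), (c) and (d) we take $T_N=1/\delta_N$.

*The case $\alpha>0$.* Counterexamples to (a) converge, by Lemma 3.3(i), to a solution with $a\ge\underline a$ whose profile approaches no equilibrium. This contradicts Proposition 4.3. In the same way, counterexamples to (c) contradict Lemma 4.4.

Counterexamples to (d) converge to a solution started from $d$, and Lemma 3.2 gives $a\ge\underline a$ after time $T_0$. Along this solution $V\le\bar U(d)<\bar U(d_2)$, so its limit in Proposition 4.3 is not $d_2$. If $\alpha=\alpha_c$ there is no other root, which is a contradiction. Otherwise the limit is $d_1$, and the trajectories do visit $G_\varepsilon$.

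For (b), let $t_N$ be the first exit time from $G_\varepsilon$. One jump increases $\Delta_{d_1}$ by at most $O(1/N)$, so $\tau>t_N$ by (16). Along a subsequence, $t_N$ either converges or tends to infinity. In the first case Lemma 3.3(ii) gives a solution started from $d_1$. In the second, Lemma 3.3(i) with $T_N=t_N$ gives a solution on $(-\infty,0]$.

In both cases the profile stays within $\varepsilon$ of $(\mathsf S^{d_1},\mathsf F^{d_1})$ up to a final time, at which the distance equals $\varepsilon$. The initial value of $V$, or its limit at $-\infty$, is $\bar U(d_1)$. Up to the final time $(s,D)$ stays close to $(s_{d_1},d_1)$. For small $\varepsilon$, Lemma 4.2 thus gives $V\ge\bar U(d_1)$, so $V$ is constant. By Proposition 4.1 and (12), the solution is the equilibrium. This contradicts the final distance $\varepsilon$.

*The case $\alpha=0$.* Suppose that, along a regular sequence, $a^N$ is bounded below by a positive constant on intervals $[0,t_N]$. Fix $w>0$. For large $N$, every subinterval of length $w$ contains more than $\theta$ efficient spikes. A neuron below threshold at a time $t\ge w$ has then spiked during $(t-w,t]$, so $1-s^N(t)\le w+o(1)$. For $t\le w$ we have $1-s^N(t)\le1-s^N(0)+w+o(1)$.

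Both $1-S_t(i)$ and $f^N(t)-F_t(i)$ lie in $[0,1-s^N(t)]$. Since $w$ is arbitrary, (6) shows that $f^N$ solves $f'=1-(1+\eta)f$ up to a uniform $o(1)$ on each unit interval. This equation contracts towards $a_0=1/(1+\eta)$. Hence, uniformly on $[0,t_N]$,
$$f^N(t)-a_0=e^{-(1+\eta)t}\big(f^N(0)-a_0\big)+o(1).$$
It follows that $\Delta_0(Z_t)\le e^{-(1+\eta)t}+o(1)$ on $[1,t_N]$. If $\Delta_0(Z_0)\to0$, then $\Delta_0(Z_t)\to0$ uniformly on $[0,t_N]$.

The assumed lower bound on $a^N$ holds for counterexamples to (a), because they avoid $H_\varepsilon$. For (b) it holds up to the exit time. For (c) it holds on every fixed interval, by (7). Each case therefore leads to a contradiction. $\square$

## 6 Making two networks meet

Two states with close profiles can differ at every level. We show that one network can nevertheless be made to reproduce the other exactly, at a small exponential cost. The idea is to make it copy the spikes of the other network. After $\theta$ efficient spikes, the two agree below the threshold.

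**Lemma 6.1.** *Let $g(d)=\alpha$ and $T=d+2$. For each $\kappa>0$ there is $\varepsilon>0$ such that, whenever $\Delta_d(z)\le\varepsilon$, $\Delta_d(z')\le\varepsilon$ and $0\le\varphi\le1$,*
$$\mathbb E_z\varphi(Z_T)\ge e^{-\kappa N}\Big(\mathbb E_{z'}\varphi(Z_T)-\frac14\Big).$$

**Proof:** *Step 1: the network $Z'$ started from $z'$.* Let $b=\frac14\min(a_d,s_d-a_d)e^{-(1+\eta)T}$. For small $\varepsilon$, with probability tending to $1$ uniformly in $z'$,
$$\min_{j=0,1}Z'_{\theta,j}\ge bN\ \text{ throughout }[0,T],\qquad E_{d+1}\ge\theta.\tag{17}$$
Indeed, give each neuron independent Poisson clocks for spikes and losses. An initially active neuron keeps its state if neither clock rings in $[0,T]$, which has probability $e^{-(1+\eta)T}$. This gives the first assertion. For $\alpha=0$ the second follows from it.

For $\alpha>0$, failure of the second assertion for arbitrarily small $\varepsilon$ would give, by Lemmas 3.1 and 3.3(ii), a solution started from $d$ with $m(d+1)\le\alpha$. By (10), as long as $m\le\alpha$,
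$$m'=e^{-\eta t}\mathsf F^d(1-m/\alpha)-y,\qquad y'=m'-\eta y,\qquad m(0)=y(0)=0,$$
where $y$ now denotes the last integral in (10). This system is Lipschitz, and substitution shows that its solution has $m(t)=a_dt$. Hence $m(d+1)>m(d)=\alpha$, a contradiction.

*Step 2: two laws for the pair.* Fix $\rho\in(0,1/2)$. We define a law $\mathbf P'$ for a pair $(Z,Z')$ started from $(z,z')$. Let $n=\min(E_t,\theta)$. The rules are as follows.

- Spikes of each type occur simultaneously in both networks, at the rates of $Z'$.
- Losses at levels below $n$ occur simultaneously, at the rates of $Z'$.
- All other losses occur separately, at each network's own rates, with one exception. When $n=\theta$, the loss rate of $Z$ at level $\theta$ is multiplied by $1+\rho\,\mathrm{sgn}(Z_{\theta,1}-Z'_{\theta,1})$.

By induction on the jumps, the networks agree at all levels below $n$. These rules are used until the first time $\zeta$ at which
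$$Z=Z',\qquad\text{or}\qquad \min_jZ'_{\theta,j}<bN,\qquad\text{or}\qquad \max_j|Z_{\theta,j}-Z'_{\theta,j}|>\rho bN .$$
After $\zeta$ the networks follow their own dynamics, together if they are equal at $\zeta$ and independently otherwise. Under $\mathbf P'$, the component $Z'$ has law $\mathbb P_{z'}$.

Define $\mathbf P$ in the same way, except that the common spikes use the rates of $Z$ and no loss rate is modified. Under $\mathbf P$, the component $Z$ has law $\mathbb P_z$.

Each rate under $\mathbf P$ is between $1-\rho$ and $1+2\rho$ times the corresponding rate under $\mathbf P'$. The total rate under $\mathbf P'$ is at most $\Lambda N$, where $\Lambda=2+3\eta$. If $J$ is the number of jumps in $[0,T]$, the likelihood ratio on this interval satisfies
$$\frac{d\mathbf P}{d\mathbf P'}\ge(1-\rho)^Je^{-2\rho\Lambda NT}.$$
The event $J\le2\Lambda NT$ has $\mathbf P'$-probability tending to $1$. Choose $\rho$ so small that the ratio is at least $e^{-\kappa N}$ on this event. It now suffices to show that $\mathbf P'(Z_T=Z'_T)\ge4/5$ for small $\varepsilon$.

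*Step 3: the networks meet.* Work under $\mathbf P'$, stopped at $\zeta$. For $0\le i\le\theta$ and as long as $i+E_t\le\theta$, consider the differences
$$S_t(i+E_t)-S'_t(i+E_t),\qquad F_t(i+E_t)-F'_t(i+E_t),$$
where primes refer to $Z'$. Both start in $[-2\varepsilon,2\varepsilon]$, and common spikes change neither. The first is therefore constant. The second has drift equal to $-\eta$ times itself.

As in Lemma 3.1, all the martingale parts stay within $\varepsilon/2$ on $[0,T]$ with probability tending to $1$. The second difference then stays within $3\varepsilon$. Taking $i=\theta-E_t$, we find $|Z_{\theta,j}-Z'_{\theta,j}|\le5\varepsilon N$ up to and including the time $t_\theta$ of the $\theta$-th efficient spike. Assume that $5\varepsilon<\rho b$. On (17), either the networks have already met, or $t_\theta<\zeta$ and $t_\theta\le d+1$.

From time $t_\theta$ on, the networks agree below level $\theta$. They differ only through
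$$\Gamma=|Z_{\theta,1}-Z'_{\theta,1}|=|Z_{\theta,0}-Z'_{\theta,0}|.$$
Spikes leave $\Gamma$ unchanged, and losses at level $\theta$ change it by $\pm1$. Whatever the sign of $Z_{\theta,1}-Z'_{\theta,1}$, the drift of $\Gamma$ before $\zeta$ is at most $-\eta\rho Z'_{\theta,1}\le-\eta\rho bN$. Thus
$$\Gamma_t+\eta\rho bN(t-t_\theta),$$
stopped at $\zeta$, is a nonnegative supermartingale. It starts at a value at most $5\varepsilon N$. For small $\varepsilon$, it stays below $\min(1,\eta)\rho bN$ with probability at least $9/10$. On that event and (17), we have $\zeta<t_\theta+1\le T$ and $Z_\zeta=Z'_\zeta$. $\square$

## 7 Extinction time and quasi-stationary distribution

### 7.1 There is only one trap

Suppose that $\alpha<\alpha_c$. By (16) we can fix $\varepsilon_0<a_{d_1}/2$ such that $G_{\varepsilon_0}$ is disjoint from $A\cup H_{\varepsilon_0}$. Put $\varepsilon_1=\delta(\varepsilon_0)$ and $G=G_{\varepsilon_1}$. For every $\varepsilon>0$ there are $T,c>0$ such that
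$$\mathbb P_z\big(Z_t\in G_\varepsilon\text{ for all }t\in[T,e^{cN}]\big)\ge1-e^{-cN},\qquad z\in G\cup\{\mathbf 1\}.\tag{18}$$

To see this, take $\varepsilon\le\varepsilon_0$ and apply Proposition 5.1 to a sufficiently regular trajectory. If it starts in $G$, it stays in $G_{\varepsilon_0}$ by (b). By (a) it then visits $G_{\delta(\varepsilon)}$ in bounded time. If it starts from $\mathbf 1$, it does so by (c). After that visit it stays in $G_\varepsilon$ by (b). Lemma 3.1 now gives (18). We write $T_1\ge2$ and $c_1$ for constants in (18) with $\varepsilon=\varepsilon_1$.

For $\alpha=\alpha_c$ we set $G=\emptyset$. In both cases let $\tau'$ be the hitting time of $A\cup G$.

We also need a crude bound. Suppose that, for each initially active facilitated neuron, the loss clock rings during $[0,1]$ and the spike clock does not. Then no efficient spike occurs and $Z_1\in A_\theta$. Hence
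$$\mathbb P_z(\tau\le1)\ge p_0^{\,z_{\theta,1}}\ge p_0^N,\qquad \mathbb E_z\tau\le p_0^{-N}.\tag{19}$$

**Lemma 7.1.** *Let $\alpha\le\alpha_c$. For each $\kappa>0$ there is $T$ such that $\mathbb P_z(\tau'\le T)\ge e^{-\kappa N}$ for all $z$.*

**Proof:** By Proposition 5.1(a), Lemma 3.1 and the strong Markov property, it suffices to find a small $\varepsilon$ and a time $t$ such that $\mathbb P_z(\tau'\le t)\ge\frac12e^{-\kappa N/2}$ on $H_\varepsilon$. For $\alpha=0$ this follows from (19).

For $\alpha>0$, take $\varepsilon$ small enough for Lemma 6.1 with the root $d_2$ and the exponent $\kappa/2$. Choose $d>d_2$ so close to $d_2$ that $z^d\in H_\varepsilon$. By Proposition 5.1(d) and (b), and because $A$ is never left, $\mathbb P_{z^d}(Z_t\in A\cup G)\to1$ for every sufficiently large fixed $t$. Apply Lemma 6.1 with $z'=z^d$ and $\varphi(y)=\mathbb P_y(Z_{t-d_2-2}\in A\cup G)$. $\square$

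### 7.2 The phase transition

**Proof of Theorem 2.1:** Part (a) follows from Proposition 5.1(a) and Lemma 3.1. In part (b) we have $\tau'=\tau$, and iterating Lemma 7.1 gives $\mathbb E_z\tau\le Te^{\kappa N}$ for every $\kappa>0$.

In part (c), the upper bounds follow from (19), because $1/\gamma=\mathbb E_\mu\tau$. The lower bound on $\mathbb E_{\mathbf 1}\tau$ follows from (18).

A regular trajectory that stays in $G$ long enough has $\theta$ efficient spikes, after which no level below $\theta$ is empty. So there is a state $z_0\in G\cap R^*$. Iterating (18) and using (1), we get for all $k$
$$e^{-\gamma kT_1}\ge\mu(z_0)\,\mathbb P_{z_0}(\tau>kT_1)\ge\mu(z_0)(1-e^{-c_1N})^k .$$
Letting $k\to\infty$ gives $\gamma\le2e^{-c_1N}/T_1\le e^{-c_1N}$. $\square$

### 7.3 Metastability

**Proof of Theorem 2.2:** Put $p_N(z)=\mathbb P_z(Z_{\tau'}\in G)$ and $c=c_1/3$. By (18), $p_N(\mathbf 1)\ge1-e^{-c_1N}$. We write $\approx$ for equality up to a uniform error $O(e^{-c_1N/2})$, in norm for measures.

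*Relaxation.* It suffices to treat $\kappa<c_1/4$. Let $r=e^{\kappa N}/2$. Iterating Lemma 7.1 with exponent $\kappa/2$ gives $\mathbb P_z(\tau'>r/2)\approx0$. Applying (18) at time $\tau'$, we obtain
$$\mathbb P_z(Z_r\in G)\approx p_N(z)\approx\mathbb P_z(\tau>r).\tag{20}$$
We also have $e^{-\gamma r}\approx1$. Integrating (20) against $\mu$ and using (1) therefore gives
$$\mu(p_N)\approx1,\qquad \mu(G)\approx1.\tag{21}$$

Next take $\varepsilon$ from Lemma 6.1 with the root $d_1$ and the exponent $\kappa/4$. For $y,y'\in G_\varepsilon$ and any set $B$ of states,
$$\mathbb P_y(Z_{d_1+2}\in B)+\mathbb P_{y'}(Z_{d_1+2}\notin B)\ge\tfrac34e^{-\kappa N/4}.$$
So these two laws can be coupled to agree with at least this probability. By (18), there is then a fixed $T_2\ge T_1$ such that two copies started in $G$ can be coupled to agree at time $T_2$ with probability at least $\frac12e^{-\kappa N/4}$. Each copy is in $G$ at time $T_2$, except with probability at most $e^{-c_1N}$.

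Repeat this attempt $n=\lceil e^{\kappa N/2}\rceil$ times, keeping the copies together once they agree. The probability that they have not met is at most
$$\big(1-\tfrac12e^{-\kappa N/4}\big)^n+2ne^{-c_1N}\approx0 .$$
Write $Q_t(z)=\mathbb P_z(Z_t\in\cdot\,,\tau>t)$, which is the law of $Z_t$ restricted to the complement of $A$. Since $nT_2\le r$, we have $Q_t(y)\approx Q_t(z_0)$ for all $y\in G$ and $t\ge r$. With (20) and the Markov property at time $r$, this gives
$$Q_t(z)\approx p_N(z)\,Q_{t-r}(z_0)\qquad\text{for all }z\text{ and all }t\ge2r .$$
Integrate against $\mu$. By (1) and (21), $e^{-\gamma t}\mu\approx Q_{t-r}(z_0)$. Substituting this back proves (a).

*Memorylessness.* For $t\ge2r$, the estimate just proved gives $\mathbb P_{\mathbf 1}(\tau>t)\approx e^{-\gamma t}$. For $t\le2r$ both sides are $\approx1$, by (18) and the bound on $\gamma$. Moreover $1/\gamma\ge2r$, so (a) gives $\max_z\mathbb P_z(\gamma\tau>1)\le1/2$. By the Markov property, $\mathbb P_{\mathbf 1}(\gamma\tau>k)\le2^{-k}$. Thus $\gamma\tau$ is uniformly integrable, and (b) follows.

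*Thermalization.* Let $\kappa>0$ be arbitrary. We now set $n=\lfloor e^{\kappa N/2}\rfloor$, $r=w/n$ and $\psi=(\varphi-\mu(\varphi))1_{A^c}$. By (a) with exponent $\kappa/2$, we have $|\mathbb E_y\psi(Z_r)|\le e^{-cN}$ for all $y$. Fix $\varepsilon>0$. Hoeffding's lemma and the Markov property give, for all $u\ge0$,
$$\mathbb E\exp\Big(\pm\varepsilon\sum_{k=1}^n\psi(Z_{u+kr})\Big)\le\exp\big(n\varepsilon e^{-cN}+n\varepsilon^2/2\big).$$
Average over $u\in[(j-1)r,jr]$, where $j\ge1$, and apply the inequalities of Jensen and Markov. This yields
$$\mathbb P\Big(\Big|\frac1w\int_{jr}^{jr+w}\psi(Z_u)\,du\Big|>\varepsilon\Big)\le2e^{-n\varepsilon^2/3}.$$
The sum of these bounds over $j\le Np_0^{-N}$ tends to $0$. By (19), so does $\mathbb P(\tau>Np_0^{-N})$. Moving the window by at most $r$ changes the average by at most $2/n$. Since $\psi(Z_u)=\varphi(Z_u)-\mu(\varphi)$ before $\tau$, this proves (c).

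*Shape of the QSD.* Let $T,c'$ be the constants of (18) for a given $\varepsilon$. By (1),
$$e^{-\gamma T}\mu(\Delta_{d_1}>\varepsilon)\le\mathbb P_\mu(Z_T\notin G_\varepsilon)\le1-\mu(G)+e^{-c'N}.$$
Together with (21), this proves (d). $\square$

## 8 Conclusion

With fixed rates and $\theta/N\to\alpha$, the network of André and Pouzat can hold a memory for an exponentially long time exactly when $\alpha<\alpha_c$. Throughout that range, the network started from $\mathbf 1$ has both defining properties of metastability, and its metastable state is the QSD. The transition is discontinuous: as $\alpha$ increases to $\alpha_c$, the limiting fraction of active facilitated neurons tends to $a_{d_*}>0$.

Three quantitative questions remain open. We bound the relaxation time only by $e^{o(N)}$, whereas the simulations of [1] suggest that it is far shorter. We do not identify the exponential growth rate of the lifetime. Nor do we determine the order of the lifetime at $\alpha_c$.
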